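\documentclass[12pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\overline{x}}
\newcommand{\bt}{\overline{\theta}}
\newcommand{\bF}{\overline{F}_N}
\newcommand{\cE}{\mathcal{E}_N}
\newcommand{\cK}{\mathcal{K}_M}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Optimal viscosity for rank-one inference]{The optimal viscosity in the Hamilton-Jacobi equation of rank-one inference}
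\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mourrat showed that the averaged free energy of rank-one matrix or tensor estimation solves a Hamilton-Jacobi equation, up to a viscous term and an error involving sample-to-sample fluctuations. For i.i.d.\ bounded non-constant signals, and locally uniformly in the region of positive side information, we show that a viscous term alone suffices, and we find the order of the smallest possible viscosity. It is $N^{-1}$ if the limit free energy has no shock, and $N^{-1/2}$ otherwise. Near a shock, no viscosity of smaller order is possible, even if a vanishing error term is allowed. The upper bound comes from a pointwise comparison between disorder fluctuations and thermal fluctuations.
\end{abstract}

\maketitle

\section{Motivation}

As a function of the coupling $t$ and of a suitable external field $h$, the free energy of a mean-field model nearly solves a Hamilton-Jacobi equation. Mourrat~\cite{M} turned this observation, which has antecedents such as \cite{BDG}, into a method for computing the limit free energy of inference problems. His guide is the Curie-Weiss model, where the equation becomes exact once the viscous term $N^{-1}\partial_h^2$ is added. For matrix inference he obtains an inequality with a viscous term of the same order. It also contains a second term, which is not expressed through the averaged free energy. We ask whether the inequality can be closed, and how small the viscosity can then be.

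\smallskip

The answer can be guessed by adding disorder to the Curie-Weiss model. Let $(G(\sigma))_{\sigma\in\{\pm1\}^N}$ be any centered Gaussian field with $\E[G(\sigma)^2]\le \beta^2N$, for instance a random external field or a Sherrington-Kirkpatrick Hamiltonian. With $S:=N^{-1}\sum_i\sigma_i$, set
\[
\mathsf F_N(t,h):=\frac1N\,\E\log\sum_{\sigma}\exp\big(G(\sigma)+tNS^2+hNS\big).
\]
If $\la\cdot\ra$ is the Gibbs measure, then
\[
\partial_t\mathsf F_N-(\partial_h\mathsf F_N)^2=\E\big\la(S-\la S\ra)^2\big\ra+\E\big[(\la S\ra-\E\la S\ra)^2\big].
\]
The first term on the right, the thermal variance, equals $N^{-1}\partial_h^2\mathsf F_N$. The second one, the disorder variance, is usually estimated by combining convexity with the concentration of the free energy. That argument involves a whole window of values of $h$. We will see in Proposition~\ref{p.gauss} that, at every single point, the disorder variance is at most $2\beta\sqrt N$ times the thermal variance. Therefore
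\begin{equation}\label{e.cw}
\frac1N\,\partial_h^2\mathsf F_N\le\partial_t\mathsf F_N-(\partial_h\mathsf F_N)^2\le\Big(\frac1N+\frac{2\beta}{\sqrt N}\Big)\partial_h^2\mathsf F_N .
\end{equation}
The equation is closed again, at the price of a larger viscosity.

\smallskip

We prove a counterpart of \eqref{e.cw} for the inference problems of \cite{M}, and we determine exactly for which priors this price must be paid. There are two new difficulties. The thermal variance of the overlap is not a second derivative of the free energy. More seriously, the signal is part of the disorder, and its law may be discrete.

\section{Setting, main results}

Fix an integer $p\ge2$ and a probability measure $P$ on $[-1,1]$ which is not a Dirac mass. Any bounded support reduces to this one by scaling. The signal $\bx\in\R^N$ has law $P_N:=P^{\otimes N}$. For $t,h\ge0$, we observe
\[
Y:=\theta(\bx)+Z,\qquad\text{where}\quad\theta(x):=\Big(\sqrt{tN^{1-p}}\;x^{\otimes p},\ \sqrt h\,x\Big)\in\R^{N^p}\times\R^N,
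\]
and $Z=(W,z)$ is an independent standard Gaussian vector. The matrix case is $p=2$. As in \cite{M}, we set
\begin{gather*}
H_N(t,h,x):=Y\cdot\theta(x)-\tfrac12|\theta(x)|^2,\\
F_N(t,h):=\frac1N\log\int e^{H_N(t,h,x)}\dd P_N(x),\qquad \bF:=\E[F_N].
\end{gather*}
The Gibbs measure $\la\cdot\ra$ associated with $H_N$ is the law of $\bx$ given $Y$, and $x,x'$ denote independent samples from it. The overlap is $R:=x\cdot\bx/N$. We write $\Var$ for the variance under $\E\la\cdot\ra$.

The function $\psi:=\bF(0,\cdot)$ does not depend on $N$. By \cite[Theorems~2.1 and~5.1]{M}, the sequence $\bF$ converges locally uniformly to the viscosity solution $f$ of $\partial_tf=2^{p-1}(\partial_hf)^p$ started from $\psi$. Our object of study is the residual
\[
\cE:=\partial_t\bF-2^{p-1}(\partial_h\bF)^p .
\]
For $p=2$, the estimate of \cite[Proposition~2.2]{M} is
\begin{equation}\label{e.mourrat}
0\le\cE\le\frac2N\partial_h^2\bF+2\,\E\big[(\partial_hF_N-\partial_h\bF)^2\big]+\frac CN\Big(\frac1h+\frac1{\sqrt h}\Big).
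\end{equation}
For general $p$, a bound of the same form on $\cE^2$ is \cite[Proposition~5.2]{M}.

\smallskip

For $M\ge1$, let $\cK:=[0,M]\times[M^{-1},M]$, and define the \emph{optimal viscosity}
\[
\nu_N(M):=\inf\big\{\nu\ge0\ :\ |\cE|\le\nu\,\partial_h^2\bF\ \text{ on }\cK\big\}.
\]
We call \emph{shock} a point of $(0,\infty)^2$ at which $f$ is not differentiable. The size of $\nu_N$ is decided by the following condition on the scalar channel:
\begin{equation}\label{e.S}
\tau(s):=\frac{s}{(2\psi'(s))^{p-1}}\quad\text{is nondecreasing on }(0,\infty).
\end{equation}

\begin{theorem}[Optimal viscosity]\label{t.main}
\leavevmode
\begin{enumerate}
\item If \eqref{e.S} holds, then there is no shock. For every $M\ge1$, there exists $C<\infty$ such that, for all large $N$,
\[
C^{-1}N^{-1}\le\nu_N(M)\le CN^{-1}.
\]
\item If \eqref{e.S} fails, then there is a shock. For every sufficiently large $M$, there exists $C<\infty$ such that, for all large $N$,
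\[
C^{-1}N^{-\frac12}\le\nu_N(M)\le CN^{-\frac12}.
\]
\end{enumerate}
\end{theorem}

Both cases occur for every $p$, as we check at the end of Section~\ref{s.shock}. The second one contains every centered prior if $p\ge3$. If $p=2$, it contains for example $P=\frac{24}{25}\delta_0+\frac1{50}(\delta_1+\delta_{-1})$.

The theorem rests on two propositions. To state them, we set
\[
q_N:=2\,\partial_h\bF=\E\la R\ra,\qquad\kappa_N:=N^{-\frac12}\,\partial_h^2\bF .
\]

\begin{proposition}[Closed inequalities in finite volume]\label{p.closed}
For every $M\ge1$, there exists $C<\infty$ such that for every $N\ge1$ and at every point of $[0,M]^2$,
\begin{gather}
\Var(R)\ge\frac2N\,\partial_h^2\bF+4h\,\kappa_N^2,\label{e.lower}\\
\big(h+t\,q_N^{p-1}\big)^2\,\Var(R)\le C\kappa_N.\label{e.upper}
\end{gather}
\end{proposition}

When $p=2$ we have $\cE=\frac12\Var(R)$, and thus
\[
\frac1N\,\partial_h^2\bF\le\partial_t\bF-2(\partial_h\bF)^2\le\frac C{\sqrt N}\,\partial_h^2\bF\qquad\text{on }\cK .
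\]
For every $p$, we also obtain an exact criterion for the concentration of the overlap. Along any sequence of points of $\cK$, including sequences that approach a phase transition,
\begin{equation}\label{e.criterion}
\Var(R)\to0\qquad\text{if and only if}\qquad\partial_h^2\bF=o(\sqrt N).
\end{equation}

\begin{proposition}[Lower bound near a shock]\label{p.shock}
Let $(t,h)$ be a shock. There exist $c,\ep_0>0$ and $C<\infty$ such that, for every $\ep\in(0,\ep_0)$, there is a sequence $h_N\to h$ satisfying, for all large $N$,
\[
\cE(t,h_N)\ge c\,\ep\qquad\text{and}\qquad\kappa_N(t,h_N)\le C\ep\sqrt{\log(1/\ep)} .
\]
\end{proposition}

Hence an inequality $\cE\le\nu_N\,\partial_h^2\bF+o(1)$ with $\nu_N=o(N^{-1/2})$ cannot hold uniformly near a shock. In particular, at the points $(t,h_N)$ the viscous term of \eqref{e.mourrat} tends to zero, while the disorder term does not. Nor can $\cE\le C\kappa_N^\alpha+o(1)$ hold for any $\alpha>1$, so the power of $\kappa_N$ in \eqref{e.upper} is optimal too. We leave open whether a factor $\sqrt{\log(1/\kappa_N)}$ can be gained in \eqref{e.upper} when $\kappa_N$ is small, and whether the weight on its left side can be removed.

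\smallskip

Concentration of the overlap is known after averaging over $h$ \cite{BM,B}, and at fixed points of differentiability of $f$ \cite{CI}; see also \cite{C,CP} for spin glasses. These results do not compare $\Var(R)$ with a derivative of $\bF$ at the same point, which is what is needed inside a transition window. A pointwise approximate Hamilton-Jacobi equation for a different model, vector spin glasses, is in \cite[Theorem~4.1]{CHI}.

Several parts of our argument are borrowed. The proof of \eqref{e.lower} is that of the Schwartz-Soffer inequality \cite{SS}. The rounding of first-order transitions by disorder is a classical theme \cite{AW}, and the width $N^{-1/2}$ appears for Gaussian channels in \cite{Dy}. Proposition~\ref{p.gauss} is a Gaussian analogue of the strong concavity estimates for the Kantorovich functional in optimal transport \cite{DM,D}, which are proved on compact convex sets from the Brascamp-Lieb and Pr\'ekopa-Leindler inequalities. The upper bound in case (1) of Theorem~\ref{t.main} is, for $p=2$, essentially due to El Alaoui, Krzakala and Jordan \cite{EKJ}; Appendix~\ref{s.cavity} adapts their cavity computation. To our knowledge, the inequality \eqref{e.upper}, the criterion \eqref{e.criterion}, Proposition~\ref{p.shock} and the resulting dichotomy are new.

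\section{Closed differential inequalities}

This section contains the proof of Proposition~\ref{p.closed}. We write $|\cdot|$ for the Euclidean norm, also for matrices, and $\|\cdot\|$ for the $L^2$ norm of a random vector.

We begin with an arbitrary Gibbs measure with Gaussian disorder. Let $\pi$ be a finite nonzero measure, let $\theta$ be a measurable map into $\R^D$ with $|\theta|\le L$, and let $Z$ be a standard Gaussian vector in $\R^D$. Let $\la\cdot\ra$ be the probability measure proportional to $e^{Z\cdot\theta(x)}\dd\pi(x)$, and let $\mu$ and $\Gamma$ be the mean and the covariance matrix of $\theta(x)$ under $\la\cdot\ra$. As functions of $Z$, they satisfy $|\mu|\le L$ and $\nabla\mu=\Gamma$.

For a vector field $V=V(Z)$ in the Gaussian Sobolev space $H^1$, we set $\delta V:=Z\cdot V-\operatorname{div}V$. Integration by parts gives the standard identities
\begin{equation}\label{e.div}
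\E[V\cdot\nabla g]=\E[g\,\delta V],\qquad\|\delta V\|^2=\|V\|^2+\E\tr\big[(\nabla V)^2\big].
\end{equation}
The matrix $\Gamma$ can have eigenvalues of order $L^2$. The next lemma says that, when tested against a regular vector field, it only has size $L$.

\begin{lemma}[Covariance along a vector field]\label{l.field}
For every $V\in H^1$,
\[
\E[V\cdot\Gamma V]\le L\,\|V\|\,\big(\|\delta V\|+\|\nabla V\|\big).
\]
\end{lemma}

\begin{proof}
Both sides are continuous on $H^1$, so we may assume that $V$ is a polynomial. We have $V\cdot\Gamma V=V\cdot\nabla(V\cdot\mu)-\mu\cdot(V\cdot\nabla)V$. By \eqref{e.div}, its expectation equals $\E[(V\cdot\mu)\,\delta V-\mu\cdot(V\cdot\nabla)V]$. We conclude with $|\mu|\le L$ and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proposition}[Disorder variance and thermal variance]\label{p.gauss}
For every bounded measurable function $A=A(x)$,
\[
\Var\big(\la A\ra\big)\le\frac{3\sqrt3}4\,L\;\E\big\la(A-\la A\ra)^2\big\ra .
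\]
\end{proposition}

\begin{proof}
Let $b:=\la A\ra-\E\la A\ra=\sum_{k\ge1}b_k$ be the decomposition into Hermite polynomials of degree $k$, and let $V:=\sum_kk^{-1}\nabla b_k$. Then
\[
\delta V=b,\qquad\|V\|^2=\sum_k\frac1k\|b_k\|^2,\qquad\|\nabla V\|^2=\sum_k\frac{k-1}k\|b_k\|^2 .
\]
Thus $\|V\|=\|b\|\sin\alpha$ and $\|\nabla V\|=\|b\|\cos\alpha$ for some $\alpha$. By Lemma~\ref{l.field},
\[
\E[V\cdot\Gamma V]\le L\|b\|^2\sin\alpha\,(1+\cos\alpha)\le\tfrac{3\sqrt3}4L\|b\|^2 .
\]
On the other hand, $\nabla b=\la(A-\la A\ra)(\theta-\mu)\ra$, so that
\[
\|b\|^4=\big(\E[V\cdot\nabla b]\big)^2\le\E\big\la(A-\la A\ra)^2\big\ra\;\E[V\cdot\Gamma V].
\]
The two displays give the result.
\end{proof}

This proves \eqref{e.cw}. The example of two equally weighted states with $\theta=\pm L$, $A=\pm1$ and $L\to\infty$ shows that the constant $3\sqrt3/4\approx1.30$ cannot be replaced by any number below $\sqrt{\pi/2}\approx1.25$.

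\smallskip

We return to the inference problem, and write $\bt:=\theta(\bx)$. With
\[
\xi(r):=t\,r^p+h\,r,\qquad\text{we have}\qquad\theta(x)\cdot\theta(x')=N\xi(x\cdot x'/N).
\]
Conditionally on $\bx$, the posterior is a Gibbs measure of the above type, with $L^2=N\xi(1)$ and $\mathrm d\pi=e^{\bt\cdot\theta-|\theta|^2/2}\dd P_N$. We keep the notation $\mu,\Gamma$, and denote by $m$ and $\Sigma$ the mean and the covariance matrix of $x$ under $\la\cdot\ra$. The Nishimori identity is the fact that $\bx,x,x',\ldots$ are i.i.d.\ given $Y$. The derivatives of the free energy are
\begin{equation}\label{e.der}
\partial_t\bF=\tfrac12\E\la R^p\ra,\qquad\partial_h\bF=\tfrac12\E\la R\ra=\frac{\E|m|^2}{2N},\qquad\partial_h^2\bF=\frac{\E|\Sigma|^2}{2N}.
\end{equation}
The first two formulas are in \cite{M}. The third one, see \cite{PP}, is the case $g(x)=x$ of the identity
\begin{equation}\label{e.filter}
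\partial_h\E|\la g\ra|^2=\E\big|\la(g-\la g\ra)\otimes(x-m)\ra\big|^2,
\end{equation}
valid for bounded vector-valued $g$. To see it, realize the side channel as $y_h=h\bx+B_h$ with $B$ a Brownian motion. Then $\la g\ra$ is a martingale in $h$, whose gradient in $y_h$ is the covariance on the right side, and It\^o's formula applies. By \eqref{e.der} and Taylor's formula,
\begin{equation}\label{e.res}
\cE=\tfrac12\big(\E\la R^p\ra-q_N^p\big),\qquad|\cE|\le\tfrac{p(p-1)}4\Var(R).
\end{equation}

For the rest of the section, $(t,h)\in[0,M]^2$, and the constants $c,C\in(0,\infty)$ depend only on $M$, $p$ and $P$. Let $\bx'$ be a copy of $\bx$, independent of $(\bx,Z)$, and let $\bx^{(i)}$ be obtained from $\bx$ by replacing $\bx_i$ with $\bx_i'$. We set
\[
D_ig:=g(\bx^{(i)})-g(\bx),\qquad d_i:=D_i\theta .
\]

\begin{lemma}[Resampling estimates]\label{l.resample}
For every $i\ne j$ and $x\in[-1,1]^N$,
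\begin{equation}\label{e.d}
|d_i\cdot\theta(x)|\le C,\qquad|d_i|^2\le C,\qquad|d_i\cdot d_j|\le C/N .
\end{equation}
Moreover,
\begin{equation}\label{e.strict}
\partial_h^2\bF\ge c .
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds because $\xi$ is Lipschitz on $[-1,1]$. Applying it with $x=\bx^{(i)}$ and $x=\bx$ gives the second. For the third, let $r:=|\bx|^2/N$ and $e_i:=\bx_i(\bx_i'-\bx_i)/N$. Then
\[
d_i\cdot d_j=N\big(\xi(r+e_i+e_j)-\xi(r+e_i)-\xi(r+e_j)+\xi(r)\big)=O(N|e_ie_j|).
\]

Let $\gamma$ and $\gamma'$ be the standard Gaussian densities centered at $\bt$ and $\bt+d_1$. Since $|d_1|\le C$, we have $\int\min(\gamma,\gamma')\ge c$. Viewing $m_1$ as a function of the observation, we get
\[
2\,\E\Sigma_{11}=\E\int\big[(\bx_1-m_1)^2\gamma+(\bx_1'-m_1)^2\gamma'\big]\ge\frac c2\,\E(\bx_1-\bx_1')^2 .
\]
The right side is a positive constant, and $\E|\Sigma|^2\ge N(\E\Sigma_{11})^2$ by symmetry between coordinates. This proves \eqref{e.strict}.
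\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.closed}]
Step 1 gives the lower bound. Steps 2 and 3 estimate the variance of
\[
A:=\theta(x)\cdot\bt=N\xi(R),
\]
and Step 4 converts the estimate into \eqref{e.upper}.

\smallskip

\emph{Step 1.} By the Nishimori identity and \eqref{e.der},
\[
N^2\,\E\big\la(R-\la R\ra)^2\big\ra=\E[\bx\cdot\Sigma\bx]=\E|\Sigma|^2+\E[m\cdot\Sigma m]\ge2N\partial_h^2\bF .
\]
Let $\mathsf g:=z\cdot\bx/\sqrt N$. Given $\bx$, this is a centered Gaussian variable of variance at most $1$. Integration by parts in $z$ gives $\E[\mathsf g\la R\ra]=\sqrt h\,N^{-3/2}\,\E[\bx\cdot\Sigma\bx]$. Therefore, for every constant $a\in\R$,
\begin{equation}\label{e.ss}
2\sqrt h\,\kappa_N\le\E\big[\mathsf g\,(\la R\ra-a)\big].
\end{equation}
Choosing $a=q_N$ yields $\Var(\la R\ra)\ge4h\kappa_N^2$. Adding the thermal and the disorder variances, we obtain \eqref{e.lower}.

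\smallskip

\emph{Step 2.} We show that the thermal variance $T:=\E\la(A-\la A\ra)^2\ra=\E[\bt\cdot\Gamma\bt]$ satisfies
\begin{equation}\label{e.T}
T\le2\,\E|\Gamma|^2+L^2 .
\end{equation}
The Nishimori identity gives $T=\E|\Gamma|^2+\E[\mu\cdot\Gamma\mu]$. For fixed $\bx$, view $\mu$ as a vector field in the variable $Z$. Its divergence is
\[
\delta\mu=(Y\cdot\mu-\tr\Gamma)-\bt\cdot\mu .
\]
The term in parentheses and $\mu$ itself are functions of $Y$. Hence the conditional variance of $\delta\mu$ given $Y$ is $\mu\cdot\Gamma\mu$. Using \eqref{e.div} conditionally on $\bx$, we find
\[
\E[\mu\cdot\Gamma\mu]\le\E[(\delta\mu)^2]=\E|\mu|^2+\E|\Gamma|^2,
\]
and \eqref{e.T} follows.

\smallskip

\emph{Step 3.} Let $b(\bx):=\E[\la A\ra\mid\bx]$. We show that
\begin{equation}\label{e.signal}
\Var(b)\le C(N+LT).
\end{equation}
The idea is to express the resampling of one coordinate of the signal as a change of density of the noise, so that Lemma~\ref{l.field} becomes applicable.

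Write the Hoeffding decomposition $b=\sum_{I\subseteq\{1,\ldots,N\}}b_I$, and define the function $u:=\sum_{I\neq\emptyset}b_I/|I|$. From $\frac12\sum_i\E[D_ig\,D_ig']=\sum_I|I|\,\E[g_Ig_I']$, we get
\begin{equation}\label{e.hoeff}
\Var(b)=\frac12\sum_i\E[D_iu\,D_ib],\qquad\frac12\sum_i\E[(D_iu)^2]\le\Var(b).
\end{equation}
We display the dependence of $\mu$ and $\Gamma$ on the observation, and denote by $\E_Z$ the average over $Z$ alone. Since $b=\bt\cdot\E_Z\,\mu(\bt+Z)$,
\[
D_ib=d_i\cdot\E_Z\,\mu(\bt+d_i+Z)+\int_0^1\E_Z\big[\bt\cdot\Gamma(\bt+sd_i+Z)\,d_i\big]\dd s .
\]
The first term is bounded by $C$, by \eqref{e.d} and because $\mu$ is an average of values of~$\theta$. By a Gaussian change of variables, the second term equals
\[
\E_Z\big[w_i\;\bt\cdot\Gamma(\bt+Z)\,d_i\big],\qquad\text{where}\quad w_i:=\int_0^1e^{s\,d_i\cdot Z-s^2|d_i|^2/2}\dd s .
\]
For fixed $(\bx,\bx')$, we define a vector field in the variable $Z$ by
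\[
V:=\frac12\sum_i(D_iu)\,w_i\,d_i .
\]
By \eqref{e.hoeff} and the Cauchy-Schwarz inequality,
\begin{equation}\label{e.varb}
\Var(b)\le C\sqrt{N\Var(b)}+\E[\bt\cdot\Gamma V]\le C\sqrt{N\Var(b)}+\sqrt{T\;\E[V\cdot\Gamma V]} .
\end{equation}
We now estimate $V$ in $H^1$. We have $\nabla w_i=\widetilde w_i\,d_i$ with $0\le\widetilde w_i\le w_i$, so
\[
\nabla V=\frac12\sum_i(D_iu)\,\widetilde w_i\;d_i\otimes d_i .
\]
By \eqref{e.d}, the Gram matrices of the families $(d_i)$ and $(d_i\otimes d_i)$ have bounded absolute row sums, and therefore bounded operator norms. Since $\E_Z[w_i^2]\le e^{|d_i|^2}\le C$, we obtain
\[
\E_Z\big[|V|^2+|\nabla V|^2\big]\le C\sum_i(D_iu)^2\,\E_Z[w_i^2]\le C\sum_i(D_iu)^2 .
\]
We apply Lemma~\ref{l.field} and \eqref{e.div} conditionally on $(\bx,\bx')$, and then use \eqref{e.hoeff}. This gives $\E[V\cdot\Gamma V]\le CL\Var(b)$. Together with \eqref{e.varb}, it proves \eqref{e.signal}.

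Proposition~\ref{p.gauss}, applied conditionally on $\bx$, shows that $\E[(\la A\ra-b)^2]\le2LT$. Hence $\Var(A)\le T+2LT+\Var(b)$. By \eqref{e.T}, \eqref{e.signal} and $L\le C\sqrt N$,
\begin{equation}\label{e.varxi}
\Var\big(\xi(R)\big)\le\frac C{\sqrt N}\Big(1+\frac{\E|\Gamma|^2}N\Big).
\end{equation}

\smallskip

\emph{Step 4.} The variable $R':=x\cdot x'/N$ has the same law as $R$ under $\E\la\cdot\ra$. We decompose it as $R'=Q+\ell+\ell'+k$, where
\[
Q:=\frac{|m|^2}N,\quad\ell:=\frac{m\cdot(x-m)}N,\quad\ell':=\frac{m\cdot(x'-m)}N,\quad k:=\frac{(x-m)\cdot(x'-m)}N .
\]
These four terms are bounded and orthogonal under $\la\cdot\ra$, and
\begin{equation}\label{e.lk}
\la\ell^2\ra=\frac{m\cdot\Sigma m}{N^2}\le\frac{|\Sigma|}N,\qquad\la k^2\ra=\frac{|\Sigma|^2}{N^2}\le\frac{|\Sigma|}N .
\end{equation}
For fixed $Y$, let $\Pi$ be the operator which centers a function of $(x,x')$ in each of its two variables. It is an orthogonal projection, and it annihilates functions of a single variable. We have $N\,\Pi\xi(R')=(\theta(x)-\mu)\cdot(\theta(x')-\mu)$, and
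\[
\xi(R')=\xi(Q+\ell)+\xi(Q+\ell')-\xi(Q)+O\big(|\ell\ell'|+|k|\big).
\]
It follows that
\[
|\Gamma|^2=N^2\big\la(\Pi\xi(R'))^2\big\ra\le CN^2\big(\la\ell^2\ra^2+\la k^2\ra\big)\le C|\Sigma|^2 .
\]
By \eqref{e.der} and \eqref{e.strict}, the estimate \eqref{e.varxi} thus implies $\Var(\xi(R'))\le C\kappa_N$. By \eqref{e.lk} and \eqref{e.strict}, we also have
\begin{equation}\label{e.RQ}
\E\big\la(R'-Q)^2\big\ra\le\frac{3\,\E|\Sigma|}N\le3\Big(\frac{2\,\partial_h^2\bF}N\Big)^{\frac12}\le C\kappa_N .
\end{equation}
Since $\xi$ is Lipschitz on $[-1,1]$, we deduce that $\Var(\xi(Q))\le C\kappa_N$. Finally, $Q$ is nonnegative and has mean $q_N$, so
\[
\big(h+tq_N^{p-1}\big)\Var(Q)\le\E\big[(\xi(Q)-\xi(q_N))(Q-q_N)\big]\le\sqrt{\Var(\xi(Q))\Var(Q)} .
\]
This is \eqref{e.upper} with $Q$ in place of $R$, and \eqref{e.RQ} completes the proof.
\end{proof}

\section{Lower bound near a shock}\label{s.shock}

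Here we prove Proposition~\ref{p.shock} and then Theorem~\ref{t.main}. We use two results of Chen, Mourrat and Xia \cite[Lemma~2.3 and Theorem~1.1]{CMX}, written in our normalization. The function $\bF$ is jointly convex in $(t,h)$, and its limit is given by the Hopf formula
\begin{equation}\label{e.hopf}
f(t,h)=\sup_{q\ge0}\Big(\frac{tq^p+hq}2-\psi^*\Big(\frac q2\Big)\Big),\qquad\psi^*(a):=\sup_{s\ge0}\big(as-\psi(s)\big).
\end{equation}
By \eqref{e.der} and \eqref{e.strict}, we have $0<\psi'\le\frac12$ and $0<\psi''\le\frac12$ on $(0,\infty)$. Hence $\psi^*(q/2)=\infty$ for $q>1$. By upper semicontinuity, the set $\cQ(t,h)\subseteq[0,1]$ of maximizers in \eqref{e.hopf} is nonempty and has a closed graph. For $t,h>0$, the formula for the subdifferential of a supremum \cite[Section~D.4.4]{HL} gives
\begin{equation}\label{e.subdiff}
\partial f(t,h)=\operatorname{conv}\big\{\tfrac12(q^p,q)\ :\ q\in\cQ(t,h)\big\}.
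\end{equation}
In particular, the shocks are the points of $(0,\infty)^2$ with several maximizers.

\begin{lemma}[Maximizers]\label{l.max}
For $t\ge0$ and $h>0$, the set $\cQ(t,h)$ is finite, and each of its elements satisfies
\begin{equation}\label{e.fixed}
q=2\psi'(s),\qquad\text{where}\quad s:=\xi'(q)=h+ptq^{p-1}.
\end{equation}
Condition \eqref{e.S} holds if and only if there is no shock. In this case, the unique maximizer $q(t,h)$ is continuous on $[0,\infty)\times(0,\infty)$, and
\begin{equation}\label{e.stable}
2\,\xi''(q)\,\psi''(s)\le1-h/s .
\end{equation}
\end{lemma}

\begin{proof}
Let $q\in\cQ(t,h)$. Since $\xi$ is convex on $[0,\infty)$, the number $q/2$ maximizes $a\mapsto as-\psi^*(a)$ over $a\ge0$. The maximum equals $\psi(s)$, because $\psi$ is convex and nondecreasing. So $s>0$ attains the supremum defining $\psi^*(q/2)$, which gives \eqref{e.fixed}.

With $\mathcal Z(s,y):=\int e^{yx-sx^2/2}\dd P(x)$, we have
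\[
\psi(s)=\frac1{\sqrt{2\pi s}}\int_\R e^{-y^2/(2s)}\,\mathcal Z(s,y)\log\mathcal Z(s,y)\dd y .
\]
If $\operatorname{Re}s>0$ and $|\operatorname{Im}s|<1$, then $\operatorname{Re}\mathcal Z(s,y)\ge\cos(\frac12)\,\mathcal Z(\operatorname{Re}s,y)>0$. Locally uniformly in this region, $|\mathcal Z\log\mathcal Z|\le C(1+|y|)e^{|y|}$. Thus $\psi$ is analytic on $(0,\infty)$. The function $q\mapsto2\psi'(\xi'(q))-q$ is then analytic near $[0,\infty)$ and negative for $q>1$. It has finitely many zeros in $[0,1]$, so $\cQ(t,h)$ is finite.

Equation \eqref{e.fixed} implies that
\begin{equation}\label{e.char}
pt=(1-h/s)\,\tau(s),\qquad s\ge h.
\end{equation}
If \eqref{e.S} holds, the right side is strictly increasing in $s$. Then $q$ is unique, and it is continuous by the closed graph property. Moreover, $\tau'(s)\ge0$ reads $2(p-1)s\psi''(s)\le q$, while $\xi''(q)=(p-1)(s-h)/q$. This gives \eqref{e.stable}.

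Conversely, assume that there is no shock, and fix $h>0$. Then $s$ is a continuous function of $t\in[0,\infty)$. It starts from $h$, tends to infinity because $q\ge2\psi'(h)$, and is injective by \eqref{e.char}. It is therefore an increasing bijection onto $[h,\infty)$, and $(1-h/s)\tau(s)$ is increasing on this interval. Letting $h\to0$ yields \eqref{e.S}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.shock}]
Let $q_+>q_-$ be the two largest elements of the finite set $\cQ(t,h)$, and let $0<\ep<\ep_0:=(q_+-q_-)/2$. The constants below do not depend on $\ep$.

\smallskip

\emph{Step 1.} We choose $h_N$ and bound the residual. By \eqref{e.subdiff}, the right derivative of $2f(t,\cdot)$ at $h$ is $q_+$, and the left derivative is at most $q_-$. By convexity, for every $\eta\in(0,h)$,
\[
\limsup_{N\to\infty}q_N(t,h-\eta)\le q_-,\qquad\liminf_{N\to\infty}q_N(t,h+\eta)\ge q_+ .
\]
Hence there is a sequence $h_N\to h$ such that $q_N(t,h_N)=q_+-\ep$ for large $N$.

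Let $\mathsf l$ be the affine function which agrees with $q\mapsto q^p$ at $q_-$ and $q_+$. No maximizer lies strictly between these two points, so $q^p\ge\mathsf l(q)$ on $\cQ(t,h)$. By joint convexity, every limit point of $\nabla\bF(t,h_N)$ belongs to $\partial f(t,h)$. It follows from \eqref{e.subdiff} that
\[
\liminf_{N\to\infty}2\,\cE(t,h_N)\ge\mathsf l(q_+-\ep)-(q_+-\ep)^p .
\]
The right side is concave in $\ep$, vanishes at $0$ and is positive at $\ep_0$. It is thus at least $c\,\ep$.

\smallskip

\emph{Step 2.} We show that, at the points $(t,h_N)$,
\begin{equation}\label{e.L1}
\lim_{N\to\infty}\E\big\la|R-q_+|\big\ra=\ep .
\end{equation}
Fix $\eta>0$. By the mean value theorem, there is $h_N'\in[h+\eta,h+2\eta]$ with $\partial_h^2\bF(t,h_N')\le1/\eta$. By \eqref{e.upper}, the variance of $R$ at $(t,h_N')$ tends to zero. For each integer $j\ge1$, the moment $\E\la R^{2j}\ra=N^{-2j}\,\E|\la x^{\otimes2j}\ra|^2$ is nondecreasing in $h$, by \eqref{e.filter}. Since $h_N\le h_N'$ for large $N$, the moments at $(t,h_N)$ satisfy
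\[
\limsup_{N\to\infty}\E\la R^{2j}\ra\le\limsup_{N\to\infty}q_N(t,h_N')^{2j}\le\big(2\,\partial_h^+f(t,h+2\eta)\big)^{2j}.
\]
The right derivative $\partial_h^+f$ is right-continuous in $h$, so the last bound tends to $q_+^{2j}$ as $\eta\to0$. As $j$ is arbitrary, Markov's inequality gives $\E\la\max(R-q_+,0)\ra\to0$. Since $\E\la q_+-R\ra=\ep$, we obtain \eqref{e.L1}.

\smallskip

\emph{Step 3.} We apply \eqref{e.ss} with $a=q_+$, and split according to whether $|\mathsf g|$ exceeds $\Lambda:=\sqrt{2\log(1/\ep)}$. This gives
\[
2\sqrt{h_N}\;\kappa_N(t,h_N)\le\Lambda\,\E\big\la|R-q_+|\big\ra+2\,\E\big[|\mathsf g|\,\mathbf 1_{\{|\mathsf g|>\Lambda\}}\big].
\]
The last expectation is at most $e^{-\Lambda^2/2}=\ep$. In view of \eqref{e.L1} and $\ep<\frac12$, the bound on $\kappa_N$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The assertions about shocks are in Lemma~\ref{l.max}. By \eqref{e.upper} and \eqref{e.res}, we always have $\nu_N(M)\le CN^{-1/2}$. If there is a shock, it lies in the interior of $\cK$ for large $M$. Proposition~\ref{p.shock} with one fixed value of $\ep$ then gives $\nu_N(M)\ge cN^{-1/2}$ for large $N$.

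Assume now that \eqref{e.S} holds. Proposition~\ref{p.regular} below, \eqref{e.res} and \eqref{e.strict} give $\nu_N(M)\le C/N$. At $(t,h)=(0,1)$, the overlap is an average of $N$ bounded i.i.d.\ variables under $\E\la\cdot\ra$. Their mean is $q=2\psi'(1)>0$, and their variance $v$ is positive by \eqref{e.lower}. At this point,
\[
2\,\cE=\binom p2\frac{q^{p-2}\,v}N+O(N^{-\frac32}),\qquad\partial_h^2\bF=\psi''(1),
\]
so $\nu_N(M)\ge c/N$ for large $N$.
\end{proof}

It remains to give the announced examples. Suppose that $P$ is centered, with variance $\rho$. By \eqref{e.der}, we have $2\psi'(s)\sim\rho^2s$ as $s\to0$. If $p\ge3$, then $\tau(s)\to\infty$ as $s\to0$, and \eqref{e.S} fails. If $p=2$, then \eqref{e.S} forces $\psi(s)\le\rho^2s^2/4$. On the other hand, if $P$ is finitely supported with Shannon entropy $\mathsf H(P)$, then keeping only the term $x=\bx$ in the partition function shows that $\psi(s)\ge\rho s/2-\mathsf H(P)$. Taking $s=1/\rho$, we see that \eqref{e.S} fails whenever $\mathsf H(P)<\frac14$. The three-point prior given after Theorem~\ref{t.main} has entropy less than $0.2$.

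In the other direction, suppose that $P$ has mean $a$ and that its support has diameter $d$. The posterior variance in the scalar channel is at most $d^2/4$, and its expectation is at most $1/s$. Hence $2s\psi''(s)\le d^2/4$, while $2\psi'(s)\ge a^2$. Condition \eqref{e.S} therefore holds as soon as $(p-1)d^2\le4a^2$.

\appendix

\section{Cavity estimate in the absence of shocks}\label{s.cavity}

We need the following bound for every $p$ and uniformly in the parameters. Steps 2 and 3 of the proof follow Talagrand's cavity method \cite{T}, in the form used for $p=2$ in \cite{EKJ}.

\begin{proposition}\label{p.regular}
Assume \eqref{e.S}, and let $q=q(t,h)$ be the maximizer in \eqref{e.hopf}. For every $M\ge1$, there exists $C<\infty$ such that $\E\la(R-q)^2\ra\le C/N$ on $\cK$ for every $N\ge1$.
\end{proposition}

\begin{proof}
All estimates are uniform over $\cK$, and we may assume that $N$ is large.

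\smallskip

\emph{Step 1.} We show that, for every $\eta>0$,
\begin{equation}\label{e.tail}
\E\big\la\mathbf 1_{\{|R-q|>\eta\}}\big\ra\le C_\eta/N .
\end{equation}
Let $\zeta:=x\cdot(\sqrt h\,\bx+z-\sqrt h\,x)$. This is a function of $(x,Y)$. By the Nishimori identity it has the law of $\bx\cdot z$, so $\E\la\zeta^2\ra\le N$. For $0<|u|\le\frac12$ and $h':=(1+u)^2h$, we have
\[
J:=H_N(t,h',x)-H_N(t,h,x)=uhNR+u\sqrt h\,\zeta+u^2h\big(x\cdot\bx-\tfrac12|x|^2\big),
\]
and $N^{-1}\log\la e^J\ra=F_N(t,h')-F_N(t,h)$. Since $\partial_hf=q/2$ is continuous, we can fix $|u|\le\eta/12$ so small that, for both signs of $u$,
\[
f(t,h')-f(t,h)\le uhq+|u|h\eta/8 .
\]
The Gaussian Poincar\'e and Efron-Stein inequalities, with $|\theta|^2\le CN$ and \eqref{e.d}, give $\Var(F_N)\le C/N$. As $\bF\to f$ locally uniformly, outside an event of probability $C_\eta/N$ we have
\[
N^{-1}\log\la e^J\ra\le uhq+|u|h\eta/4 .
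\]
On the set of $x$ such that $u(R-q)>|u|\eta$ and $|\zeta|\le\sqrt h\,\eta N/8$, we have $J/N\ge uhq+3|u|h\eta/4$. Outside the exceptional event, this set thus has Gibbs measure at most $e^{-N|u|h\eta/2}$. Using both signs of $u$, and Chebyshev's inequality for $\zeta$, we obtain \eqref{e.tail}.

\smallskip

\emph{Step 2.} We decouple the last coordinate. With $s=\xi'(q)$, let
\[
\theta_0(x):=\big(\theta(x_1,\ldots,x_{N-1},0),\ \sqrt s\,x_N\big).
\]
For $v\in[0,1]$, consider the observation of $(\sqrt v\,\theta(\bx),\sqrt{1-v}\,\theta_0(\bx))$ in standard Gaussian noise. Let $\E_v$ be the expectation over the signal $x^0:=\bx$ and posterior samples $x^1,x^2,\ldots$ in this model. The sequence $(x^i)_{i\ge0}$ is exchangeable, and $\E_1=\E\la\cdot\ra$. Set $r_{ij}:=N^{-1}\sum_{n<N}x_n^ix_n^j-q$ and
\begin{align*}
\Delta_{ij}&:=\theta(x^i)\cdot\theta(x^j)-\theta_0(x^i)\cdot\theta_0(x^j)\\
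&\phantom{:}=\xi''(q)\,x_N^ix_N^j\,r_{ij}+O(r_{ij}^2+N^{-1}).
\end{align*}
For a bounded function $G(x^0,\ldots,x^n)$, Gaussian integration by parts gives
\begin{equation}\label{e.cav}
\partial_v\E_vG=\E_v\Big[G\Big(\sum_{0\le i<j\le n}\Delta_{ij}-n\sum_{i=0}^n\Delta_{i,n+1}+\frac{n(n+1)}2\Delta_{n+1,n+2}\Big)\Big].
\end{equation}
Since $|\Delta_{ij}|\le C$, Gr\"onwall's lemma shows that $\E_vG\le C\,\E_1G$ whenever $G\ge0$. Let $\omega:=\E\la|R-q|^3\ra+N^{-1}$. By H\"older's inequality, any product of three factors $|r_{ij}|$ or $|\Delta_{ij}|$, with $i\ne j$, has $\E_v$-expectation $O(\omega)$.

\smallskip

\emph{Step 3.} Let $U=(U_0,U_1,U_2)$ be the values of $\E_1[r_{01}r_{kl}]$ for $(k,l)=(0,1)$, $(0,2)$ and $(2,3)$. By symmetry between coordinates,
\[
\E_1[r_{01}r_{kl}]=\E_1G+O(N^{-1}),\qquad G:=(x_N^0x_N^1-q)\,r_{kl}.
\]
Under $\E_0$, the last coordinates are independent of the others, and they come from the scalar channel with parameter $s$. Hence $\E_0G=0$ by \eqref{e.fixed}. By Step 2, we have $\partial_v^2\E_vG=O(\omega)$ and $\E_0[r_{ij}r_{kl}]=\E_1[r_{ij}r_{kl}]+O(\omega)$. The quantity $\E_0[(x_N^0x_N^1-q)x_N^ix_N^j]$ equals
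\[
a_0:=\E\la x^2\ra_s^2-q^2,\qquad a_1:=\E\big[\la x^2\ra_s\la x\ra_s^2\big]-q^2,\qquad\text{or}\quad a_2:=\E\la x\ra_s^4-q^2,
\]
according as $\{i,j\}$ shares two, one or no elements with $\{0,1\}$. Here $\la\cdot\ra_s$ is the scalar posterior. Evaluating \eqref{e.cav} at $v=0$, we find $U=\xi''(q)\,\mathsf AU+O(\omega)$, where
\[
\mathsf A:=\begin{pmatrix}a_0&-2a_1&a_2\\a_1&a_0-a_1-2a_2&3a_2-2a_1\\a_2&4a_1-6a_2&a_0-6a_1+6a_2\end{pmatrix}.
\]
This matrix is triangular in the coordinates $(U_0-2U_1+U_2,\ U_1-U_2,\ U_0)$. Its eigenvalues are $a_0-2a_1+a_2=2\psi''(s)$, twice, and $2\psi''(s)-(a_1-a_2)$, which is at most $2\psi''(s)$. By \eqref{e.stable}, the determinant of $I-\xi''(q)\mathsf A$ is at least $(h/s)^3$. Its entries are bounded, so its inverse is bounded on $\cK$. Thus $U_0\le C\omega$, and by \eqref{e.tail},
\[
\E\la(R-q)^2\ra\le C\omega\le C\eta\,\E\la(R-q)^2\ra+C_\eta/N .
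\]
The constant $C$ does not depend on $\eta$, and choosing $\eta=1/(2C)$ ends the proof.
\end{proof}

\end{document}
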